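\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dynamic Revelation with Hidden Actions:\\ Off-Path Beliefs, Transfers, and Sequential Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when direct mechanisms suffice in dynamic quasilinear environments with endogenous information and hidden actions. The Dynamic Revelation Principle of Tian (2026a) assumes that conditional laws correspond across the indirect and direct mechanisms. We show that this assumption cannot simply be deleted, and we prove two revelation principles that do not use it. Both allow an infinite horizon. First, with Polish spaces and integrable payoffs, every outcome of a Borel joint perfect Bayesian equilibrium is a truthful equilibrium outcome of a direct mechanism with private lotteries. Off-path beliefs and actions are universally measurable. Second, when each period's spaces are finite and payoffs and payments are bounded, every Bayesian Nash outcome with finitely many payment values per period is the outcome of a truthful sequential equilibrium of a direct mechanism. That mechanism uses private recommendations and larger, but bounded, off-path payments. It never trembles, and truthful reporting remains optimal after any history of lies and disobedience.

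\medskip\noindent
\textbf{JEL Classification:} D82, D83, D86, C73.

\noindent
\textbf{Keywords:} dynamic mechanism design, revelation principle, hidden actions, endogenous information, sequential equilibrium, transfers.
\end{abstract}

\section{Introduction}

The revelation principle reduces the comparison of institutions to the study of incentive constraints. In a static problem, the designer only has to play each agent's equilibrium strategy on his behalf. In a dynamic problem, incentives also rest on what agents would believe after unexpected events. An agent may be willing to carry out a punishment only because he believes that someone sent a message never used in equilibrium. A direct mechanism removes that message, and the belief may disappear with it.

Tian (2026a) studies this problem in a general model with information production, disclosure, and hidden actions. His Theorem~1 is a Dynamic Revelation Principle for joint perfect Bayesian equilibrium (JPBE). Its central hypothesis, Assumption~2.1, requires the direct mechanism to have beliefs that reproduce the indirect continuation laws at every history and under every deviation. Three questions follow. Can the hypothesis be deleted? If not, what must be added to direct mechanisms? Can transfers deliver a stronger conclusion?

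First, the hypothesis cannot be deleted. Proposition~\ref{prop:failure} gives a two-agent, two-date environment in which an allocation is implementable, but not by any direct mechanism in Tian's class, whatever its payments.

Second, private lotteries are enough. Theorem~\ref{thm:general} establishes revelation for Borel JPBE in Polish spaces and with any horizon. Of Tian's assumptions it keeps only integrability, at the cost of off-path beliefs and actions that are universally measurable rather than Borel. It allows private messages to agents, mixed strategies, and disobedience in the original equilibrium. For mechanisms in Tian's class, it preserves public recommendations and obedience after false reports. If there is one agent, or if every agent has a continuum of unused initial types, his conclusion holds with no lottery and with Borel beliefs.

Third, transfers allow both a weaker hypothesis and a stronger conclusion. Theorem~\ref{thm:transfers}, our main result, assumes finite spaces in each period, bounded payoffs and payments, and finitely many on-path payment values per period. It starts from a Bayesian \emph{Nash} equilibrium of any mechanism. It produces a truthful \emph{sequential} equilibrium of a direct mechanism with private recommendations and the same outcome, payments included. The horizon may be infinite, information may be correlated, and deviations may be detected privately. The mechanism pays a bounded reward to an agent who detects a deviation, provided that someone else confesses. The main technical step shows that the agents' own trembles generate all the required beliefs, so the mechanism need not tremble.

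\paragraph{Related literature.}
The first strand concerns communication in multistage games. Forges (1986) and Myerson (1986) prove the revelation principle for Nash equilibrium, and Lemma~\ref{lem:core} is their argument. Myerson also treats sequential rationality in finite games by letting the mediator tremble. The null lottery values in Theorem~\ref{thm:general} adapt that device. Makris and Renou (2023) use revelation principles for perfect Bayesian concepts in finite games.

The work closest to Theorem~\ref{thm:transfers} is Sugaya and Wolitzky (2021). For finite games, they show that the communication revelation principle fails for sequential equilibrium in general. They show that it holds in several classes, including single-agent games, pure adverse selection, and pure moral hazard. They also characterize the implementable outcomes as those of canonical Nash equilibria that avoid codominated actions. This characterization suggests that fines can replace incredible punishments, but it does not supply a sequential equilibrium of a direct mechanism. Theorem~\ref{thm:transfers} supplies one for quasilinear environments that combine adverse selection and moral hazard, with history reports and a possibly infinite horizon.

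The second strand is dynamic mechanism design (Pavan, Segal, and Toikka, 2014). We follow Tian (2026a) in asking agents to report their whole private history. Doepke and Townsend (2006) study truthful reporting off the equilibrium path, and Kakade, Lobel, and Nazerzadeh (2013) use re-reporting. Tian (2026b) extends dynamic revelation to partial verification, again under a correspondence assumption.

A third strand supplies ingredients of our constructions. Adding non-type messages to direct mechanisms is due to Mookherjee and Reichelstein (1990). Challenges backed by fines and rewards come from Moore and Repullo (1988), and reduced sanctions for self-reporting from Kaplow and Shavell (1994).

Section~2 presents the model. Section~3 treats general spaces, Section~4 treats transfers and sequential equilibrium, and Section~5 concludes.

\section{Economic Environment, Mechanisms, and Equilibrium}

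\subsection{Primitives and timing}

A principal and agents $i=1,\ldots,n$ interact at dates $t=1,\ldots,T$, where $T\le\infty$. The discount factor is $\beta\in(0,1]$, and $\beta<1$ if $T=\infty$. All spaces are Polish, and all primitives and mechanisms are Borel. Superscripts denote sequences, as in $z^t=(z_1,\ldots,z_t)$. Each date has four stages.

\begin{enumerate}
\item \textbf{Information.} Nature draws a state $\theta_t$, evidence $y_t$, and signals $s_t$. The principal sees $y_t$ and makes a public disclosure $d_t$. Nature then draws types $\tau_t$. Agent $i$ privately sees $z_{it}=(\tau_{it},s_{it})\in Z_{it}$. At date~1 there is no evidence or disclosure, and $(\theta_1,z_1)$ is a single draw.
\item \textbf{Messages.} Agent $i$ privately sends $m_{it}\in M_{it}$ to the principal.
\item \textbf{Decisions.} The principal announces a contractible decision $q_t$ and payments $p_t\in\mathbb R^n$. She sends a private output to each agent.
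\item \textbf{Actions.} Agent $i$ privately chooses $x_{it}\in X_{it}$.
\end{enumerate}

Nature's kernels may depend on all earlier draws of nature, disclosures, decisions, and actions. Agent $i$ obtains $\sum_t\beta^{t-1}(u_{it}-p_{it})$, where $u_{it}$ may depend on the same variables through date $t$. The information technology is held fixed and is included in nature's kernels. Tian's environment is the case without $q_t$.

An \emph{outcome} is a law of $(\theta_t,y_t,d_t,z_t,q_t,p_t,x_t)_{t\le T}$. Agent $i$'s \emph{economic history} is
\[
\vartheta_{it}=(z_i^t,x_i^{t-1})\in\mathcal V_{it}:=Z_i^t\times X_i^{t-1}.
\]

\subsection{Mechanisms and equilibrium concepts}

A \emph{mechanism} consists of message and output spaces and of kernels for the principal's moves. The kernels may depend on everything she has observed or done, including private draws of her own. A mechanism is \emph{direct} if $M_{it}=\mathcal V_{it}$ and its outputs are recommended actions.

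A mechanism is \emph{public} if all agents receive the same output, a recommended action profile, and its kernels depend only on messages, the public history, and, in the case of disclosure, current evidence. Public mechanisms are the class studied by Tian (2026a). A public mechanism \emph{with private lotteries} may also condition on independent uniform draws that no agent sees.

A \emph{history} lists all moves so far, including messages and the mechanism's private draws. It is \emph{feasible} if every draw by nature or the mechanism lies in the support of its kernel. Agents have perfect recall. A private history is feasible if it is what the agent sees of some feasible history. Beliefs are defined over histories, and so over messages, because continuation payoffs depend on them.

\begin{definition}[Equilibrium]
An assessment $(\sigma,\nu)$ is a \emph{JPBE} if it satisfies two conditions.
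\begin{enumerate}
\item \textbf{Belief consistency.} Under the law induced by $\sigma$, $\nu_i$ is a regular conditional distribution of the history given agent $i$'s private history. At each feasible private history, $\nu_i$ is carried by the feasible histories consistent with it.
\item \textbf{Sequential rationality.} At no feasible private history can an agent gain by changing his continuation plan for messages and actions. Deviations are Borel and may use private randomization.
\end{enumerate}
Suppose that there are finitely many feasible histories at each stage. A JPBE is then a \emph{sequential equilibrium} (Kreps and Wilson, 1982) if it is the pointwise limit of completely mixed strategies and their Bayes beliefs, with nature and the mechanism held fixed.
\end{definition}

As in Tian's Assumption~1.1, payoffs are integrable in any given equilibrium and under the deviations from it. We do not impose his attainment or uniform-tail conditions.

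\begin{definition}[Truthfulness and obedience]
An equilibrium of a direct mechanism is \emph{truthful} if, whatever he did earlier, each agent reports his true economic history and obeys whenever his current report was true. An equilibrium is \emph{fully obedient} if each agent obeys at every feasible private history.
\end{definition}

Tian's Theorem~1 concerns a pure, fully obedient JPBE of a public mechanism. Under his Assumptions~1 and~2.1, it yields a truthful, fully obedient JPBE of a public direct mechanism.

\section{Dynamic Revelation without Cross-Mechanism Correspondence}

\subsection{The limits of public direct mechanisms}

\begin{proposition}[Failure of Unconditional Revelation]\label{prop:failure}
There is a finite environment with $n=T=2$ and a pure, fully obedient JPBE of a public mechanism with the following property. No truthful, fully obedient JPBE of a public direct mechanism has the same joint law of states and actions.
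\end{proposition}

\begin{proof}
Let $\beta=1$. The state $\theta_1\in\{0,1\}$ is uniform, and it is the only thing either agent observes at date~1. Actions $x_{i1}\in\{0,1\}$ generate no signals or evidence, and $\theta_2=(\theta_1,x_1)$. The disclosure is $d_2\in\{1,2\}$, and both date-2 types equal $d_2$. There are no date-2 actions. The only gross payoff is
\[
u_{i2}=x_{i1}(1-\theta_1)\bigl(\mathbf 1\{d_2=i\}-\tfrac23\bigr).
\]

\textbf{Indirect implementation.} Date-1 messages lie in $\{0,A,B\}$, date-2 messages are trivial, and payments are zero. If either message is $0$, the mechanism recommends $(0,0)$ and draws $d_2$ uniformly. Otherwise it recommends $(1,1)$, and sets $d_2=1$ if the messages agree and $d_2=2$ if they differ. Agents send $0$ when $\theta_1=0$, send $A$ when $\theta_1=1$, and always obey.

When $\theta_1=1$, agents are indifferent among all plans. When $\theta_1=0$, neither can change the recommendation alone, and disobeying $(0,0)$ yields $-1/6$. If agent $i$ unexpectedly sees $(1,1)$, he believes that the other agent's message makes $d_2=i$, so he obeys. The remaining off-path beliefs are arbitrary. This is a JPBE with $x_1=(\theta_1,\theta_1)$.

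\textbf{No direct implementation.} Suppose that a public direct mechanism has a truthful, fully obedient JPBE with $x_1=(\theta_1,\theta_1)$. Fix an announcement $a$ of recommendations and payments in the support after reports $(1,1)$. It recommends $(1,1)$, so it is not in the support after reports $(0,0)$. Let $\gamma_i(k,l)$ be the probability of $d_2=i$ after reports $(k,l)$ and announcement $a$.

An agent who sees $\theta_1=0$ and $a$ can take action $0$ and later report that he obeyed. This leaves the law of payments unchanged. Obedience therefore requires him to assign probability at least $2/3$ to $d_2=i$.

Consider agent~1 after $\theta_1=0$, report $1$, and announcement $a$. This private history is feasible, and he believes that the reports were $(1,1)$ or $(1,0)$. If $a$ is not in the support after $(1,0)$, his obedience gives $\gamma_1(1,1)\ge2/3$. If it is, then agent~2, after $\theta_1=0$, report $0$, and announcement $a$, must believe that the reports were $(1,0)$. His obedience gives $\gamma_1(1,0)\le1/3$, and agent~1's obedience again gives $\gamma_1(1,1)\ge2/3$. By symmetry $\gamma_2(1,1)\ge2/3$. This contradicts $\gamma_1+\gamma_2=1$.
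\end{proof}

The indirect mechanism lets each surprised agent believe that the continuation favors him. The direct mechanism has no hidden variable on which the two can disagree.

\subsection{A general revelation principle}

Say that agent $i$ has \emph{spare reports} if some uncountable Borel subset of $Z_{i1}$ occurs in no feasible history. This holds, for example, if the support of $\tau_{i1}$ is a proper subset of a nondegenerate type interval.

\begin{theorem}[Dynamic Revelation in General Spaces]\label{thm:general}
Let $(\sigma,\nu)$ be a Borel JPBE of a mechanism $\Gamma$, with outcome $P$.
\begin{enumerate}
\item \textbf{Arbitrary mechanisms.} Some direct mechanism with private draws and private recommendations has a truthful JPBE with outcome $P$. Its beliefs, and the actions taken after a false current report, are universally measurable.
\item \textbf{Public mechanisms.} If $\Gamma$ is public and $\sigma$ is fully obedient, the direct mechanism can instead be taken public with private lotteries, and its JPBE fully obedient.
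\item \textbf{No lotteries.} Suppose, in addition, that $\sigma$ is pure, and that $n=1$ or every agent has spare reports. Then no lottery is needed and beliefs are Borel.
\end{enumerate}
\end{theorem}

The proof uses four standard facts about Polish spaces. The first is Lemma~3.22 of Kallenberg (2002), and the others are in Kechris (1995, 15.2, 15.6, 18.1, and 18.7).
\begin{itemize}
\item[(F1)] A Borel kernel can be realized as a Borel function of its argument and a uniform random variable.
\item[(F2)] Every Polish space is Borel isomorphic to a Borel subset of any uncountable Borel set.
\item[(F3)] A Borel map on a Borel set has a universally measurable right inverse on its image.
\item[(F4)] If each section of a Borel set has positive probability under a Borel kernel, the set has a Borel selector.
\end{itemize}
Feasible histories form a Borel set, because a point lies outside a support exactly when some member of a countable base contains it and has probability zero.

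\begin{proof}
\textbf{Part (1), Step 1: the mechanism.}
Write agent $i$'s private history in $\Gamma$ as $g_i=(f_i,\vartheta_{it})$. His \emph{file} $f_i$ lists the public history and his own messages and outputs.

By (F2), fix a Borel embedding $\iota_{it}$ of $M_{it}$ into the Cantor set. By (F1), there is a Borel map $\psi_{it}(g_i,\xi)$ with law $\sigma_i(g_i)$ at message histories when $\xi$ is uniform on $[0,1]$. Redefine it on a null set so that
\begin{equation}\label{eq:code}
\psi_{it}(g_i,\iota_{it}(m))=m\qquad\text{for all }g_i\text{ and all }m\in M_{it}.
\end{equation}

Let $V(g_i)$ be the equilibrium continuation payoff. At an action history, let $Q(g_i,x)$ be the payoff from taking $x$ and then following $\sigma_i$. Both functions are Borel if set to zero where they are undefined. At each feasible $g_i$, sequential rationality gives $Q(g_i,x)=V(g_i)$ for $\sigma_i(g_i)$-almost every $x$. Apply (F4) on the Borel set of $g_i$ with this property, and use the selector to correct the map from (F1). We obtain a Borel map $\chi_{it}(g_i,\xi')$ with law $\sigma_i(g_i)$ such that
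\begin{equation}\label{eq:best}
Q(g_i,\chi_{it}(g_i,\xi'))=V(g_i)\qquad\text{for all feasible }g_i\text{ and all }\xi'\in[0,1].
\end{equation}

The direct mechanism runs $\Gamma$ internally and keeps the files. Given a report $\hat\vartheta_{it}$, it draws a uniform $\xi_{it}$ and passes $\psi_{it}((f_i,\hat\vartheta_{it}),\xi_{it})$ to $\Gamma$. It makes the disclosures, decisions, and payments of $\Gamma$, but withholds the outputs. After updating the files, it draws a uniform $\xi'_{it}$ and recommends $\chi_{it}((f_i,\hat\vartheta_{it}),\xi'_{it})$. All lottery draws are independent.

Every feasible direct history thus contains a feasible \emph{simulated} history of $\Gamma$. In it, $g_i$ consists of the file and the true economic history. Truthful play reproduces the equilibrium law of $\Gamma$, and hence $P$.

\textbf{Step 2: beliefs.}
Call a belief at a direct private history $h_i$ \emph{adapted} if:
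\begin{itemize}
\item it is carried by feasible direct histories consistent with $h_i$;
\item conditional on $g_i$, the simulated history has law $\nu_i(g_i)$; and
\item at an action stage, conditional on the simulated history, the other agents' prescribed actions are independent with laws $\sigma_j(g_j)$.
\end{itemize}

Under truthful play, $h_i$ is a function of $g_i$ and, at an action stage, of the current $\xi'_{it}$. The current draws $\xi'_{jt}$ are independent of one another and of the simulated history. By iterated conditioning, a regular conditional distribution of the direct history given $h_i$ is adapted on a Borel set of probability one. Shrink this set so that all of $i$'s reports are true on it and $V(g_i)$ is conditionally integrable. Use the conditional distribution as the belief there.

At every other feasible $h_i$, use (F3) to select a feasible direct history consistent with $h_i$. Keep from it agent $i$'s lottery values and his simulated private history $g_i$. Draw a history of $\Gamma$ from $\nu_i(g_i)$ and complete it as follows. Agent $i$ has the selected lottery values and the reports and recommendations in $h_i$. At each date $l$ so far, each $j\ne i$ has a true report, the value $\xi_{jl}=\iota_{jl}(m_{jl})$, and an independent uniform $\xi'_{jl}$. His past actions need not match the resulting recommendations.

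By \eqref{eq:code}, the completed history is feasible. It is consistent with $h_i$, because $i$'s messages and recommendations depend only on his own file, reports, and lottery values. This belief is adapted and universally measurable. After a false current report, let agent $i$ act according to $\sigma_i(g_i)$ for the selected $g_i$.

\textbf{Step 3: sequential rationality.}
Fix a feasible $h_i$ and condition on $g_i$. Future lottery draws are uniform, so the other agents' simulated messages and their actions follow $\sigma_{-i}$. Agent $i$ could copy any direct continuation plan in $\Gamma$ by applying $\psi$ and $\chi$ himself. Every plan therefore yields at most $V(g_i)$.

The prescribed plan yields exactly $V(g_i)$. At a reporting history, or after a false report, it reproduces $\sigma_i$. After a true report, the recommended action satisfies \eqref{eq:best}, and later play reproduces $\sigma_i$. Integrating these conditional payoffs over $g_i$ proves (1).

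\textbf{Part (2).}
Announce the profile recommended by $\Gamma$, and let $\chi_{it}$ be its $i$th coordinate. Full obedience of $\sigma$ gives \eqref{eq:best}. The announcement is part of every $g_i$, so Steps 2 and 3 are unchanged. The action $\sigma_i(g_i)$ prescribed after a false report is now the recommended action.

\textbf{Part (3).}
By (F2), let $\iota_{it}$ embed $M_{it}$ into the reports whose first observation is spare. Translate a report $\iota_{it}(m)$ into $m$, and any other report $\hat\vartheta_{it}$ into $\sigma_i(f_i,\hat\vartheta_{it})$. No feasible true history is a code, and $g_i$ is now a Borel function of $h_i$.

Complete a draw from $\nu_i(g_i)$ as follows. At each date, $j\ne i$ has the true report if his message is the one prescribed by $\sigma_j$, and the code of his message otherwise. These beliefs are Borel and adapted. They are conditional distributions on the equilibrium path, where no code is used and $h_i$ and $g_i$ determine each other. Step~3 applies. If $n=1$, no codes are needed.
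\end{proof}

Parts (1) and (2) rely on the freedom that JPBE gives to off-path beliefs. In particular, agents may believe in lottery values of probability zero. The next section does without this freedom.

\section{Transfers and Revelation in Sequential Equilibrium}

\subsection{Statement}

\begin{assumption}[Finite stages]\label{ass:finite}
At each date, the sets of states, evidence, disclosures, signals, types, decisions, and actions are finite. Moreover, $|u_{it}|\le K$ for some $K>0$ and all $i,t$.
\end{assumption}

The horizon may be infinite, and no independence, Markov, or full-support condition is imposed. Let $H=\sum_{t=1}^T\beta^{t-1}<\infty$.

\begin{theorem}[Dynamic Revelation in Sequential Equilibrium]\label{thm:transfers}
Under Assumption~\ref{ass:finite}, let $P$ be a Bayesian Nash equilibrium outcome of a mechanism whose payments always lie in $[-K,K]$. Suppose that each $p_t$ takes finitely many values under $P$. Then $P$ is the outcome of a truthful sequential equilibrium of a direct mechanism with private recommendations.

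This mechanism has finitely many outputs at each date and payments bounded by $24KH^2$ in absolute value. Its kernels depend only on evidence, reports, and its own earlier announcements and recommendations.
\end{theorem}

We construct an auxiliary game in which detected deviations are reported and fined, and we solve that game. The direct mechanism then plays the solution on the agents' behalf.

\subsection{An auxiliary game with confession and protest}

\begin{lemma}[Nash revelation]\label{lem:core}
There is a mechanism $\Gamma^0$ with messages $m_{it}\in Z_{it}$, private advice $b_{it}\in X_{it}$, payments in $[-K,K]$, and no private draws, in which \emph{faithful play}, $m_{it}=z_{it}$ and $x_{it}=b_{it}$, is a Bayesian Nash equilibrium with outcome $P$.
\end{lemma}

\begin{proof}
Run the original mechanism and equilibrium strategies internally. Treat messages as the agents' observations and earlier advice as their actions, and advise each agent to take his simulated action. Faithful play yields $P$. An agent could copy any deviation in the original mechanism by running his part of the simulation himself, so no deviation is profitable. Finally, for each input sequence, replace the internal draws by the conditional law of each output given the inputs and outputs so far. This changes the outcome of no strategy profile.
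\end{proof}

The \emph{record} after the date-$t$ messages is $(y^t,d^t,m^t,b^{t-1},q^{t-1},p^{t-1})$. It is \emph{regular} if it has positive probability under faithful play. At a regular record, $\Gamma^0$ has finitely many possible outputs. A history just before the date-$t$ messages is \emph{normal} if all its draws have positive probability and all its earlier records are regular.

At such a history, agent $i$'s \emph{file} is $f_i=(d^t,q^{t-1},p^{t-1},m_i^{t-1},b_i^{t-1})$. A pair $g_i=(f_i,\vartheta_{it})$ is a \emph{view}. A view is \emph{faithful} if every message in it equals the corresponding observation and every action in it equals the advice. Reporting views fall into three classes:
\begin{itemize}
\item \emph{surprised}, if no normal history with this view has all other agents faithful;
\item \emph{clean}, if it is faithful and not surprised;
\item \emph{deviant}, if it is neither faithful nor surprised.
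\end{itemize}
A view is clean if and only if it has positive probability under faithful play. Set
\[
L=2KH,\quad D=3L,\quad B_t=D\sum_{l=t}^T\beta^{l-t},\quad R=2L+(4+H)D,\quad \eta=\frac{L}{4nR}.
\]
Thus $B_t=D+\beta B_{t+1}\le DH$, where $B_{T+1}=0$ if $T$ is finite.

\paragraph{Rules.}
The auxiliary game follows $\Gamma^0$ until an \emph{alarm}. At a reporting stage, each agent chooses an \emph{option}, which is a message and a flag. His options depend only on his file:
\begin{itemize}
\item $(m,0)$ and the \emph{confession} $(m,1)$, for each $m\in Z_{it}$ such that the view $\bigl(f_i,((m_i^{t-1},m),b_i^{t-1})\bigr)$ is clean;
\item the \emph{protest} $(\bot,2)$, if $(f_i,\vartheta)$ is surprised for some $\vartheta\in\mathcal V_{it}$.
\end{itemize}
Some option exists, because every faithful view is clean or surprised. Independently across agents, each flag is \emph{hit} with probability $\eta$ and replaced by a fair draw from $\{0,1\}$. There are then three cases.
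\begin{enumerate}
\item \textbf{Inquiry.} Some received flag is $2$. Messages are discarded. An agent pays $3D$ if his received flag is $0$, and $2D$ if it is $1$. If it is $2$, he receives $B_t$ when another agent's received flag is $1$, and pays $D$ otherwise.
\item \textbf{Shutdown.} No received flag is $2$, but some message is $\bot$ or the record is not regular. Flags are discarded, and everyone pays $4D$.
\item \textbf{Continuation.} Otherwise flags are discarded and $\Gamma^0$ draws $(b_t,q_t,p_t)$.
\end{enumerate}
Inquiries and shutdowns are the alarms. From an alarm onward, decisions and disclosures take fixed values, no advice is given, no further payments are made, and reporting stages have one dummy option. At an action stage, the options are the actions.

Since $D>K$, an agent's payment tells him which case occurred and, in an inquiry, his received flag. In current value, a continuation payoff lies in $[-L,L]$ apart from the alarm payment. With that payment it lies in $[-L-4D,L+DH]$, an interval of length $R$.

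\paragraph{Histories and weights.}
An auxiliary history $\omega$ lists nature's draws, the mechanism's outputs, and each agent's \emph{steps}. His step at a reporting stage is his received flag if there is an inquiry, and his message otherwise. At an action or dummy stage, it is the option itself. In general, his file lists the public history, his reporting steps, and his advice. His view again adds his economic history.

For an option $o$ and a step $e$, define $\phi(o,e)$ as follows. If $e$ is a flag, it is the probability that $o$ produces the received flag $e$. If $e$ is a message, it is the probability that $o$ produces message $e$ and a received flag other than $2$. Otherwise it is $\mathbf 1\{o=e\}$. Extend $\phi$ linearly to mixed options.

Suppose that each agent draws his option from $\alpha(g)$ at view $g$. Let $g$ be a view at his $\ell$th decision, with earlier views $g^{(l)}$ and steps $e^{(l)}$. Then
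\begin{equation}\label{eq:factor}
\Pr(\omega)=E(\omega)\prod_{j=1}^n w(g_j),\qquad w(g)=\prod_{l<\ell}\phi\bigl(\alpha(g^{(l)}),e^{(l)}\bigr),
\end{equation}
where $E$ does not depend on strategies. A history or view is \emph{possible} if it has positive probability when all options do. There are finitely many at each stage. Before an alarm, the possible reporting histories are exactly the normal ones.

\subsection{Equilibrium of the auxiliary game}

Before an alarm, the \emph{permitted} options are:
\begin{itemize}
\item $(z_{it},0)$ at a clean view;
\item the protest at a surprised view;
\item all options with flag $1$ or $2$ at a deviant view;
\item the advice $b_{it}$ at a faithful action view.
\end{itemize}
Everywhere else, all options are permitted.

\begin{lemma}[Sequential rationality]\label{lem:aux}
Along a sequence of integers $k\to\infty$, there are profiles $\alpha^k\to\alpha$ with Bayes beliefs $\mu^k\to\mu$ such that:
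\begin{enumerate}
\item $\alpha^k(g)$ is at least $1/k$ times the uniform distribution on the options at $g$;
\item $\alpha$ uses only permitted options and has outcome $P$;
\item at every possible view, $\alpha_i$ is optimal given $\mu$ and $\alpha_{-i}$, among all continuation plans, including those that remember chosen options and private randomizations.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $\gamma$ assign a distribution over permitted options to each possible view. Mix it with weight $1/k$ on the uniform distribution over all options. Under the mixed profile and its Bayes beliefs, let $Q^k(g,o)$ be the payoff from choosing $o$ at $g$ and then conforming.

Stages are finite and payoff tails vanish uniformly, so $Q^k(g,o)$ is continuous in $\gamma$ in the product topology. The Kakutani--Fan--Glicksberg theorem gives a $\gamma$ supported, at every view, on the permitted options that maximize $Q^k(g,\cdot)$. Let $\alpha^k$ be the resulting mixed profile.

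There are countably many views, so $\alpha^k\to\alpha$ and $\mu^k\to\mu$ along a subsequence. Then $Q^k\to Q$, where $Q$ is defined by $(\alpha,\mu)$. Hence $\alpha(g)$ maximizes $Q(g,\cdot)$ over permitted options. Under $\alpha$, play is faithful and no alarm occurs, so the outcome is $P$. We next show that the restriction to permitted options does not bind.

\textbf{Deviant views.}
Compare $(m,1)$ with $(m,0)$, holding the noise and the others' options fixed. If the agent's flag is hit, or if no other received flag is $2$, both lead to the same history. Otherwise there is an inquiry, and confession gains at least $D-2L>0$.

\textbf{Surprised views.}
In every possible history with this view, some other agent $j$ is unfaithful. Under $\alpha$, he chooses flag $1$ or $2$. With probability at least $1-2\eta$, neither $i$'s flag nor $j$'s is hit. On that event, compare the protest with any other option.

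If some other received flag is $1$, the protest yields at least $B_t-L$. The alternative can earn a reward only at a later date, so it yields at most $L+\beta B_{t+1}=L+B_t-D$. If no other received flag is $1$, then $j$'s flag is $2$. An inquiry then occurs in any case, and protesting lowers $i$'s payment by at least $D$. In both cases the gain is at least $D-2L=L$. The expected gain is therefore at least $(1-2\eta)L-2\eta R>0$.

\textbf{Clean views and faithful action views.}
These views have positive probability under $\alpha$. For a faithful action view before an alarm, this holds because the view is determined by a regular record and the output drawn at it. At such views $\mu$ is given by Bayes' rule. It therefore suffices to show that no deviation raises $i$'s ex ante payoff against $\alpha_{-i}$.

Fix a deviation. The \emph{critical date} is the first date at which someone protests or the chosen messages make the record irregular. It is determined before that date's noise is drawn. Until then, play is that of $\Gamma^0$ and the other agents remain faithful. At the critical date they choose flag $0$ or $2$, and an alarm is certain. With probability at least $1-n\eta$, no flag is hit and $i$ pays at least $D$. His expected continuation payoff is thus at most
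\[
L-D+n\eta R=-\tfrac74L.
\]

Now let $i$ send the same messages and take the same actions in $\Gamma^0$, for as long as the deviation specifies them, and play arbitrarily afterward. The two plays can be coupled to agree before the critical date, and forever if there is none. From the critical date on, he obtains at least $-L$ in $\Gamma^0$. The deviation therefore yields no more than a deviation in $\Gamma^0$, which is unprofitable by Lemma~\ref{lem:core}.

\textbf{Arbitrary continuation plans.}
We have shown that $\alpha(g)$ maximizes $Q(g,\cdot)$ over all options. The rest is the one-shot deviation argument of Hendon, Jacobsen, and Sloth (1996). By \eqref{eq:factor},
\[
\mu^k(\omega\mid g_i)\propto E(\omega)\prod_{j\ne i}w^k(g_j),
\]
where $w^k$ denotes the weights under $\alpha^k$. The Bayes update between consecutive views thus involves only $E$ and the other agents' steps. It passes to the limit whenever the later view has positive probability under $\mu$, $\alpha_{-i}$, and some option of $i$.

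Under any continuation plan, the conditional law of the history at each view reached is therefore $\mu$, even given the agent's remembered options and randomizations. Backward induction rules out profitable deviations of finite length. Uniformly vanishing tails rule out the others.
\end{proof}

\subsection{The direct mechanism and consistent beliefs}

Extend $\alpha$ by fixing a permitted option at each impossible view whose file is possible. The direct mechanism runs the auxiliary game and keeps the files. When agent $i$ reports $\hat\vartheta_{it}$, it draws his option from $\alpha(f_i,\hat\vartheta_{it})$. It then applies the rules above, updates his file to $f_i'$, and privately recommends an action drawn from $\alpha(f_i',\hat\vartheta_{it})$. These draws are independent across agents. Options depend only on files, so every feasible direct history contains a possible auxiliary history.

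Let $h$ be a direct private history of an agent and $g$ a possible view at the same decision. Let $\kappa(g,h)$ be the product of the probabilities with which the mechanism turns the reports in $h$ into the reporting steps in $g$ and issues the recommendations in $h$. Set it to zero if $g$ and $h$ disagree on the public or economic history. Let $\rho(h)$ be the product of the agent's own choice probabilities along $h$. Then
\begin{equation}\label{eq:direct}
\Pr(\omega,h_1,\ldots,h_n)=E(\omega)\prod_{j=1}^n\kappa(g_j,h_j)\rho(h_j).
\end{equation}
The agent's induced weight on $g$ is $\tilde w(g)=\sum_h\kappa(g,h)\rho(h)$.

Two difficulties remain. The mechanism is fixed at $\alpha$, while $\mu$ comes from the sequence $\alpha^k$. Moreover, an agent generally does not know the messages sent on his behalf. We resolve both by letting him steer the mechanism through false reports.

\paragraph{Manual play.}
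Call $h$ \emph{transparent} if exactly one possible view $g$ has $\kappa(g,h)>0$. Initial histories are transparent. For an option $o$, define $\bar o$ by replacing flag $1$ with flag $0$. At a transparent history, the agent can \emph{execute} $\bar o$ with certainty:
\begin{itemize}
\item for $(m,0)$, he reports $((m_i^{t-1},m),b_i^{t-1})$, which makes his reported view clean;
\item for the protest, he reports a history that makes his reported view surprised;
\item for the dummy option he reports truthfully, and for an action he takes it.
\end{itemize}
Execution preserves transparency. The option and his payment identify his step. If the game continues without an alarm, his reported view is faithful, so the recommendation equals the advice $b_{it}$.

The noise in the flags gives the following property:
\begin{equation}\label{eq:bar}
\begin{aligned}
&\phi(o,e),\ \phi(\bar o,e)\in[\eta/2,1]&&\text{if $e$ is the flag $0$ or $1$},\\
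&\phi(o,e)=\phi(\bar o,e)&&\text{for every other step $e$}.
\end{aligned}
\end{equation}
In particular, manual play can produce every possible auxiliary history. Hence $h$ is feasible exactly when $\kappa(g,h)>0$ for some possible $g$.

\begin{lemma}[Replication of trembles]\label{lem:tremble}
Let $\sigma^*$ be a truthful strategy of an agent. Suppose that, at a transparent action history with view $g$ and a false current report, it plays $\alpha(g)$. Then there are completely mixed strategies $\sigma^k\to\sigma^*$ such that, for every possible view $g$:
\begin{enumerate}
\item $\tilde w^k(g)/w^k(g)\to1$;
\item if $g$ is an action view, and $h$ is drawn with probability $\kappa(g,h)\rho^k(h)/\tilde w^k(g)$, then the law of the action prescribed by $\sigma^*(h)$ converges to $\alpha(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\alpha^k(g)$ be the law of $\bar o$ when $o$ has law $\alpha^k(g)$, and let $\bar w^k$ be the corresponding weights. A view contains at most one flag step, so \eqref{eq:bar} gives
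\begin{equation}\label{eq:ratio}
\eta/2\le\bar w^k(g)/w^k(g)\le2/\eta.
\end{equation}

Call $o$ \emph{rare} at $g$ if $\alpha(o\mid g)=0$. There are countably many such pairs. By a diagonal choice, there is a sequence $\lambda_k\to0$ in $(0,1)$ such that $\alpha^k(o\mid g)/\lambda_k^{\ell}\to0$ for every rare pair and every $\ell$. For a view $g$ at the $\ell$th decision and a rare option $o$, put
\[
A^k(g)=\lambda_k^{\ell-1}\bar w^k(g),\qquad
\zeta^k(o\mid g)=\frac{w^k(g)\,\alpha^k(o\mid g)}{A^k(g)}.
\]
Let $\zeta^k(g)$ be the sum of $\zeta^k(o\mid g)$ over rare options. By \eqref{eq:ratio}, $\zeta^k(g)\to0$ and $A^k(g)\le(2/\eta)w^k(g)$.

\textbf{The strategy.}
The agent starts in \emph{manual mode}. In that mode his history is transparent, and at view $g$ he proceeds as follows.
\begin{itemize}
\item With probability $\lambda_k$, he executes a draw from $\bar\alpha^k(g)$ and stays in manual mode.
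\item For each rare $o$, with probability $\zeta^k(o\mid g)$, he executes $\bar o$ and follows $\sigma^*$ from the next decision on.
\item Otherwise he follows $\sigma^*$ from the current decision on.
\end{itemize}
If $\lambda_k+\zeta^k(g)>1$, he takes the third branch. For each $g$, this happens for only finitely many $k$.

By Kuhn's theorem, this plan is equivalent to a behavior strategy. We set it equal to $\sigma^*$ at histories that his own choices preclude. At any fixed history, in either mode, he departs from $\sigma^*$ with probability tending to zero. The behavior strategies therefore converge to $\sigma^*$.

At a reporting view $g$, following $\sigma^*$ induces the option law $\alpha(g)$. The same is true at an action view, in either mode. If the current report was true, he obeys a fresh draw from $\alpha(g)$. If it was false, he executed it manually, so the history is transparent and he plays $\alpha(g)$. This gives (2) for the present strategies.

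\textbf{The weights.}
We prove (1) by induction on $\ell$. At the first decision both weights equal one. Let $g'$ follow $g$ by step $e$. For large $k$, the weight of being at $g$ in manual mode is $A^k(g)$. The three branches give
\begin{align*}
\tilde w^k(g')={}&\bigl[\tilde w^k(g)-A^k(g)(\lambda_k+\zeta^k(g))\bigr]\,\phi(\alpha(g),e)\\
&+\lambda_kA^k(g)\,\phi(\bar\alpha^k(g),e)
+w^k(g)\sum_{o\text{ rare}}\alpha^k(o\mid g)\,\phi(\bar o,e).
\end{align*}
We compare this with $w^k(g')=w^k(g)\phi(\alpha^k(g),e)$.

If $\phi(\alpha(g),e)>0$, the first term is $(1+o(1))w^k(g')$ by the induction hypothesis. The other two terms are $o(w^k(g))$, and hence $o(w^k(g'))$.

If $\phi(\alpha(g),e)=0$, the first term vanishes and only rare options can produce $e$. By \eqref{eq:bar}, $e$ is not the flag $0$ or $1$, so $\phi(\bar o,e)=\phi(o,e)$ for every $o$. The third term then equals $w^k(g')$, and the second is at most $(2\lambda_k/\eta)w^k(g')$. This completes the induction.

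\textbf{Complete mixing.}
Finally, mix each behavior strategy with weight $2^{-k}$ on the uniform distribution. This changes each $\rho^k(h)$ by $O(2^{-k})$. By Lemma~\ref{lem:aux}(1), $w^k(g)\ge c_gk^{-\ell}$ for some $c_g>0$. There are finitely many $h$ at each decision, so (1) and (2) are preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfers}]
\textbf{Strategies.}
For a feasible $h_i$, consider the distribution over $\omega$ proportional to
\[
E(\omega)\,\kappa(g_i,h_i)\prod_{j\ne i}w^k(g_j).
\]
Conditional on $g_i$, it equals $\mu^k(\cdot\mid g_i)$. Pass to a subsequence along which its marginal on $g_i$ converges for every $h_i$, and call the limit $\pi(g_i\mid h_i)$. This does not depend on the direct strategies.

Let $\sigma_i^*$ be truthful. After a false current report, let it play $\alpha(g_i)$ if $h_i$ is transparent. Otherwise let it choose an action that maximizes
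\begin{equation}\label{eq:postlie}
\sum_{g_i}\pi(g_i\mid h_i)\,Q(g_i,x).
\end{equation}
In the transparent case, $\alpha(g_i)$ also maximizes \eqref{eq:postlie}. The profile $\sigma^*$ reproduces $\alpha$, so its outcome is $P$.

\textbf{Consistency.}
Apply Lemma~\ref{lem:tremble} to each agent. Along a further subsequence, the Bayes beliefs converge to some $\nu^*$. The mechanism is the same for every $k$. By \eqref{eq:direct} and Lemma~\ref{lem:tremble}(1), the marginal of $\nu_i^*(h_i)$ on auxiliary histories is $\pi(g_i\mid h_i)\mu(\omega\mid g_i)$.

By \eqref{eq:direct}, the private histories $h_j$ are independent given $\omega$. Lemma~\ref{lem:tremble}(2) then shows that, under $\nu_i^*$ and given $\omega$, the other agents' current actions are independent with laws $\alpha(g_j)$. From the next report on they are truthful, so they continue to generate $\alpha_{-i}$.

\textbf{Sequential rationality.}
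Fix $h_i$ and condition on $g_i$. Agent $i$ could copy any direct continuation plan in the auxiliary game by drawing his options and recommendations himself. By Lemma~\ref{lem:aux}, he obtains at most $V(g_i):=\max_oQ(g_i,o)$. At an action stage, any plan that starts with $x$ yields at most $Q(g_i,x)$, and truthful play after $x$ attains this bound.

At a reporting history, truthful play attains $V(g_i)$ for every $g_i$. After a true report and a recommendation $x$, every $g_i$ with $\pi(g_i\mid h_i)>0$ has $\kappa(g_i,h_i)>0$. Hence $\alpha(x\mid g_i)>0$ and $Q(g_i,x)=V(g_i)$, so obedience is optimal. After a false report, the prescribed action maximizes \eqref{eq:postlie}. Thus $(\sigma^*,\nu^*)$ is a sequential equilibrium.

\textbf{Form of the mechanism.}
There are finitely many outputs at each date, and payments are bounded by $\max\{4D,DH\}\le24KH^2$. The mechanism's internal variables affect nature and the agents only through its announcements and recommendations. Their conditional law, given the rest of the history, therefore depends only on the mechanism's inputs and outputs, and not on strategies. Summing them out gives kernels of the stated form. It preserves all continuation payoffs, and the same sequence $\sigma^k$ gives consistency.
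\end{proof}

\subsection{Implications and scope}

\begin{corollary}[Equivalence of Implementation Concepts]\label{cor:equiv}
Under Assumption~\ref{ass:finite}, consider mechanisms with bounded payments, where the bound may depend on the mechanism.
\begin{enumerate}
\item Among outcomes with finitely many payment values at each date, three sets coincide: Bayesian Nash outcomes of arbitrary mechanisms, JPBE outcomes of arbitrary mechanisms, and truthful sequential equilibrium outcomes of direct mechanisms.
\item For any Bayesian Nash outcome, some truthful sequential equilibrium of a direct mechanism has the same law of all variables other than payments. It also has the same expected payments conditional on those variables.
\end{enumerate}
\end{corollary}

\begin{proof}
Enlarge $K$ so that it bounds the payments of the given mechanism. A sequential equilibrium is a JPBE, and integrating the date-1 inequalities shows that a JPBE is a Bayesian Nash equilibrium. Theorem~\ref{thm:transfers} then gives (1).

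For (2), modify the simulation in Lemma~\ref{lem:core}. Announce and charge an unbiased random rounding of each simulated payment to a finite grid in $[-K,K]$ containing both endpoints. Continue the simulation with the exact payment. A deviator in the original mechanism could perform the rounding himself, so faithful play remains an equilibrium. Apply Theorem~\ref{thm:transfers} to its outcome.
\end{proof}

Interim utilities and expected revenue are preserved. In this class of environments, an optimal contract can therefore be found from the ex ante incentive and initial participation constraints alone.

\begin{remark}[Obedience after a false report]
Full obedience cannot be added to Theorem~\ref{thm:transfers}. Take one agent, one date, a uniform type $\tau\in\{0,1\}$, and gross payoff $\mathbf 1\{x=\tau\}$. The outcome $x=\tau$ arises with no mechanism at all. In any direct implementation, type $0$ is advised to take action $1$ if he reports $1$, and he disobeys. In Theorem~\ref{thm:transfers}, obedience resumes at the next date, when the agent corrects his report.
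\end{remark}

\begin{remark}[Restrictions on instruments]
Theorem~\ref{thm:transfers} leaves equilibrium payments unchanged, but its off-path payments need not balance or respect a given liability limit. It also requires that the principal be free to choose the disclosure rule and to recommend any action profile off the equilibrium path. Theorem~\ref{thm:general} uses only the payments, decisions, and disclosures of the original mechanism.
\end{remark}

\section{Conclusion}

The obstacle to dynamic revelation with hidden actions is that direct mechanisms may lack the hidden variables on which off-path beliefs depend. The obstacle is real for public direct mechanisms. For JPBE in general spaces, private lotteries remove it, and spare reports do so within the public class.

With finite stages, bounded payoffs and payments, and private recommendations, transfers achieve more. Rewards for protest and reduced fines for confession make every Nash outcome attainable in a truthful sequential equilibrium, up to an unbiased rounding of payments. We do not know whether a comparable result holds with a continuum of types, where an agent who has deviated may have no best message to send.

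\begin{thebibliography}{99}

\bibitem{DT} Doepke, M., and R. M. Townsend (2006). Dynamic mechanism design with hidden income and hidden actions. \emph{Journal of Economic Theory} 126, 235--285.

\bibitem{F} Forges, F. (1986). An approach to communication equilibria. \emph{Econometrica} 54, 1375--1385.

\bibitem{HJS} Hendon, E., H. J. Jacobsen, and B. Sloth (1996). The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior} 12, 274--282.

\bibitem{KLN} Kakade, S. M., I. Lobel, and H. Nazerzadeh (2013). Optimal dynamic mechanism design and the virtual-pivot mechanism. \emph{Operations Research} 61, 837--854.

\bibitem{Ka} Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{KS} Kaplow, L., and S. Shavell (1994). Optimal law enforcement with self-reporting of behavior. \emph{Journal of Political Economy} 102, 583--606.

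\bibitem{Ke} Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{KW} Kreps, D. M., and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50, 863--894.

\bibitem{MaR} Makris, M., and L. Renou (2023). Information design in multistage games. \emph{Theoretical Economics} 18, 1475--1509.

\bibitem{MoR} Mookherjee, D., and S. Reichelstein (1990). Implementation via augmented revelation mechanisms. \emph{Review of Economic Studies} 57, 453--475.

\bibitem{MRe} Moore, J., and R. Repullo (1988). Subgame perfect implementation. \emph{Econometrica} 56, 1191--1220.

\bibitem{My} Myerson, R. B. (1986). Multistage games with communication. \emph{Econometrica} 54, 323--358.

\bibitem{PST} Pavan, A., I. Segal, and J. Toikka (2014). Dynamic mechanism design: A Myersonian approach. \emph{Econometrica} 82, 601--653.

\bibitem{SW} Sugaya, T., and A. Wolitzky (2021). The revelation principle in multistage games. \emph{Review of Economic Studies} 88, 1503--1540.

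\bibitem{Ta} Tian, G. (2026a). A theory of dynamic mechanism design with endogenous information and hidden actions. arXiv:2611.05692.

\bibitem{Tb} Tian, G. (2026b). Dynamic mechanism and information design in AI-agent environments. arXiv:2610.11177.

\end{thebibliography}

\end{document}
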